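\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{indentfirst}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Leaf}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ent}{Ent}

\title{A Short Proof of Drift Consistency for\\ Triangular-Reference Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triangular-reference Schr\"odinger bridges generate time series from a
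diffusion whose covariance is frozen, and possibly degenerate, between
observation dates. The main convergence theorem for this model, due to Bocchi,
says that a regularised Nadaraya--Watson estimator recovers the optimal drift,
locally uniformly inside each interval and at its starting point. We give a
short, self-contained proof. The exact and estimated drifts are the same ratio
of integrals, taken against two different measures, and one mean--variance
computation compares these measures. It covers compact and Gaussian kernels,
and both parts of the theorem, at once. No assumption is added, and two of the
original ones are not needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A generator of synthetic time series based on a diffusion has to learn its
drift from data, and its first statistical guarantee is that the learned drift
converges to the exact one. In the Schr\"odinger bridge for time series (SBTS)
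of Hamdouche, Henry-Labord\`ere and Pham \cite{HHP}, the exact drift is a
conditional version of F\"ollmer's drift \cite{Follmer}. It is a ratio of two
conditional expectations, which are estimated by kernel regression.

For a Brownian reference, Mazhar and Pham \cite{MP} obtain rates for this
estimator when the data have bounded support and a H\"older density. Sheng,
Song and Sun \cite{SSS} analyse the discretised generator for a target mixed
with a Gaussian law, assuming smooth density ratios. The triangular-reference
model (TR-SBTS) of Bocchi \cite{Bocchi} lies outside both settings. Its
reference covariance depends on the past and on a latent variable, and may
change rank. The increments are unbounded, and the conditioning variable need
not have a density.

The main convergence theorem of that paper \cite[Theorem~10]{Bocchi} asserts
consistency in this generality. Its proof, the only one we know, runs through
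fourteen lemmas and propositions. It studies the limit of a spectral
regularisation, treats compactly supported kernels by an external consistency
theorem and the Ascoli--Arzel\`a theorem, and reaches Gaussian kernels by
truncation and an entropy-based localisation of the sample. The starting point
of the interval then receives a separate argument for each type of kernel.

Here the theorem is deduced from two elementary lemmas. The first writes both
the exact and the estimated drift in the form
\[
\mathcal B[\nu](t,x)=\frac1{t_{i+1}-t}
\left(\frac{\int\delta\,g_{t,x}(\delta)\,\nu(d\delta)}
{\int g_{t,x}(\delta)\,\nu(d\delta)}-(x-x_i)\right),
\]
with the same Gaussian weight \(g_{t,x}\). This expression does not depend on
the total mass of \(\nu\), so the random Nadaraya--Watson denominator may be
replaced by its expectation. What remains is an average of independent
variables, and the second lemma estimates its mean and variance. A finite net
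and the Borel--Cantelli lemma complete the proof. The regularisation
contributes no error on the leaf, the kernel is never truncated, and no
regression theorem is invoked.

The ingredients are known, and our contribution is this shorter route through
them. The ratio formula comes from \cite{HHP} and is also the starting point of
\cite{MP}. From \cite{Bocchi} we take the Gaussian decay of \(g_{t,x}\), the
observation that a small spectral floor does not affect the active directions,
the control of moments by entropy, and the diagonal choice of parameters. Our
inequality \eqref{eq:local} is a form of the tail estimate in the last boundary
lemma there; we use it for the whole theorem. Mean--variance arguments for
kernel regression are classical: see \cite{Devroye,GKP}, and \cite{DR} for
semi-metric covariates. Convergence of conditional empirical laws is studied in
\cite{Stute}, and uniformity of weak convergence over classes of functions in
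\cite{Rao}. All the steps we need are proved below.

Section~\ref{sec:leaf} defines the exact drift. Section~\ref{sec:statement}
introduces the estimator and states the theorem, which is proved in
Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:all}, which is not part of the proof, examines whether the
sample sizes in the theorem really have to be chosen.

\section{Frozen references and the leafwise drift}
\label{sec:leaf}

The theorem concerns one interval \([t_i,t_{i+1}]\) and one value of the
conditioning variable. We recall the corresponding objects of \cite{Bocchi},
dropping the interval and level indices. Throughout,
\(\nu(f):=\int f\,d\nu\), and \(\delta\) is the integration variable on
\(\R^d\); thus \(\nu(\delta)\) is the first moment of \(\nu\).

\paragraph{Target and reference.}
Let \(\Delta:=X_{t_{i+1}}-X_{t_i}\in\R^d\) be the next increment of the series.
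Let \(U\), with law \(\mu_U\), be the conditioning variable, which records the
coarse past, the latent value and the frozen covariances. Given \(U=v\), the
increment has law \(\eta_v\) under the target and law
\(k_v:=\mathcal N(0,\beta A(v))\) under the reference. Here
\(\beta:=t_{i+1}-t_i\) and \(A(v)\) is positive semidefinite. The model assumes
that the target has finite relative entropy with respect to the reference. By
the chain rule for relative entropy, this gives
\begin{equation}
\label{eq:entropy}
\mu_U(I)<\infty,\qquad\text{where } I(v):=\Ent(\eta_v\mid k_v).
\end{equation}
In particular \(\eta_v\ll k_v\) for almost every \(v\). Fix a query \(u_0\) with
this property, let \(x_i\) be its current state, and put
\[
\eta:=\eta_{u_0},\qquad A:=A(u_0),\qquad \Leaf:=\Ran A,\qquad
Q:=(t_i,t_{i+1})\times(x_i+\Leaf).
\]
The law \(\eta\) is carried by \(\Leaf\), and \(x_i+\Leaf\) is called the
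\emph{active leaf}. We denote by \(\lambda_+\) the least positive eigenvalue of
\(A\), with \(\lambda_+=\infty\) if \(A=0\). For a point \((t,x)\) we always
write
\[
\alpha:=t_{i+1}-t,\qquad z:=x-x_i.
\]

\paragraph{The exact drift.}
Let \(p_s\) be the density of \(\mathcal N(0,sA)\) with respect to Lebesgue
measure on \(\Leaf\). The backward heat potential and the drift are defined on
\(Q\) by
\begin{equation}
\label{eq:exact}
H(t,x):=\int_{\Leaf}p_\alpha(\delta-z)\,\frac{d\eta}{dk_{u_0}}(\delta)\,d\delta,
\qquad
b^*:=A\nabla_x\log H,
\end{equation}
where the gradient is taken along \(\Leaf\). At the starting point one sets
\(b^*(t_i,x_i):=\lim_{t\downarrow t_i}b^*(t,x_i)\). The process \(H(t,X_t)\) is
the density process of the conditional bridge, so \(b^*\) is its drift by
Girsanov's theorem. We shall use only the definition \eqref{eq:exact}.

\section{Kernel approximation and the convergence theorem}
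\label{sec:statement}

We describe in turn the estimator, the assumptions and the result.

\subsection{The regularised estimator}

\paragraph{Spectral floor.}
For \(\eps>0\), let \(A^\eps\) be obtained from \(A\) by replacing each
eigenvalue \(\lambda\) with \(\max(\lambda,\eps)\), and let
\(|y|_\eps^2:=\langle(A^\eps)^{-1}y,y\rangle\). For \(t_i<t<t_{i+1}\) and
\(x\in\R^d\), the ratio of the floored Gaussian transition densities is
\[
\Phi^\eps(t,x,\delta)=\Bigl(\frac\beta\alpha\Bigr)^{d/2}g_{t,x}(\delta),
\qquad
g_{t,x}(\delta):=\exp\Bigl(\frac{|\delta|_\eps^2}{2\beta}
-\frac{|\delta-z|_\eps^2}{2\alpha}\Bigr).
\]

\paragraph{Distance to the query.}
Write \(r(v):=d_\eps(u_0,v)\) for the reference-aware pseudo-distance of
\cite{Bocchi}. It is the root of a sum of squared distances, one of which is
\[
\bigl\|\log\bigl(C_\eps(u_0)^{-1/2}C_\eps(v)\,C_\eps(u_0)^{-1/2}\bigr)\bigr\|_{\mathrm{op}},
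\]
where \(C_\eps(v)\) is the floored reference covariance of the current
interval. Hence \(C_\eps(v)\preceq e^{r(v)}C_\eps(u_0)\). Flooring can only
increase a matrix, so for some constant \(a_\eps>0\),
\begin{equation}
\label{eq:growth}
\|A(v)\|_{\mathrm{op}}\le a_\eps e^{r(v)}.
\end{equation}
We need nothing else about \(r\), except that it is a nonnegative Borel
function vanishing at \(u_0\).

\paragraph{Kernel weights.}
Let \(W_h(v):=\kappa(r(v)/h)\). As in \cite{Bocchi}, the profile
\(\kappa\ge0\) is either the Gaussian \(e^{-s^2/2}\), or a bounded function
supported in \([0,1]\) and bounded away from zero near the origin. A constant
factor in \(\kappa\) does not change the estimator, so in both cases we may
assume that, for some \(c>0\),
\begin{equation}
\label{eq:kernel}
c\,\mathbf 1_{[0,c]}(s)\le\kappa(s)\le e^{-s},\qquad s\ge0.
\end{equation}
Given a sample \((U_m,\Delta_m)_{m\le M}\) and a bandwidth \(h_M\), define
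\[
\widehat H^{\eps,M}(t,x):=
\frac{\sum_{m\le M}W_{h_M}(U_m)\,\Phi^\eps(t,x,\Delta_m)}
{\sum_{m\le M}W_{h_M}(U_m)},
\qquad
\widehat b^{\eps,M}:=A^\eps\nabla_x\log\widehat H^{\eps,M},
\]
and
\(\widehat b^{\eps,M}(t_i,x_i):=\lim_{t\downarrow t_i}\widehat b^{\eps,M}(t,x_i)\).
If all the weights vanish, \(\widehat b^{\eps,M}\) is given an arbitrary value,
say zero.

\subsection{Statistical assumptions}

The following are the assumptions of \cite{Bocchi}, with the same numbering.
They involve \(\eps\) through \(r\), and their constants may depend on
\(\eps\).
\begin{enumerate}[(S1)]
\item (\textsc{Small balls}) There are \(c_0,q>0\) such that
\(\mu_U(r<s)\ge c_0s^q\) for all small \(s>0\).
\item (\textsc{Continuity}) With respect to \(d_\eps\), the map
\(v\mapsto\eta_v\) is weakly continuous near \(u_0\), and \(v\mapsto A(v)\) is
continuous at \(u_0\).
\item (\textsc{Sampling}) The pairs \((U_m,\Delta_m)\) are independent copies
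of \((U,\Delta)\) under the target.
\item (\textsc{Bandwidth}) \(h_M\downarrow0\) and \(Mh_M^q\to\infty\).
\item (\textsc{Strong bandwidth}) \(Mh_M^q/\log M\to\infty\).
\item (\textsc{Local entropy bound}) \(\sup_{r(v)<\rho}I(v)<\infty\) for some
\(\rho>0\).
\end{enumerate}

\subsection{The convergence theorem}

\begin{theorem}[Main statistical convergence]
\label{thm:main}
Let \(\eps_n\downarrow0\), and assume \textup{(S1)--(S4)} for each \(\eps_n\).
There are integers \(N_n\uparrow\infty\) such that, for any sequence of
integers \(M_n\ge N_n\), the estimators
\(\widehat b^{(n)}:=\widehat b^{\eps_n,M_n}\) have the following properties
almost surely.
\begin{enumerate}
\item[(i)] \textnormal{\textsc{Interior convergence.}} For every compact
\(K\subset Q\),
\[
\sup_{(t,x)\in K}\bigl|\widehat b^{(n)}(t,x)-b^*(t,x)\bigr|\longrightarrow0.
\]
\item[(ii)] \textnormal{\textsc{Convergence at the starting point.}} If
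\textup{(S6)} also holds for each \(\eps_n\), then
\[
\widehat b^{(n)}(t_i,x_i)\longrightarrow b^*(t_i,x_i)=\eta(\delta)/\beta.
\]
\end{enumerate}
In particular, both limits hold in probability.
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~10 of \cite{Bocchi} fixes \(K\) and asserts that there exist floors
\(\eps_n\), sample sizes \(M_n\) and admissible bandwidths along which these
limits hold in probability, and almost surely under \textup{(S5)}.
Theorem~\ref{thm:main} contains that statement. In addition, one sequence
serves every \(K\), and neither \textup{(S5)} nor the continuity of \(A\) is
used.
\end{remark}

\section{Proof of the convergence theorem}
\label{sec:proof}

We first reduce the drifts to integrals, then prove that the integrals
converge, and finally choose the sample sizes. Until that last step,
\(\eps\in(0,\lambda_+)\) is fixed. By \eqref{eq:kernel} and (S1), for small
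\(h\),
\begin{equation}
\label{eq:mass}
D_h:=\mu_U(W_h)\ge c\,c_0\,(ch)^q.
\end{equation}
We work with the random finite measure \(\widehat\nu_M\) on \(\R^d\) given by
\[
\widehat\nu_M(f):=\frac1{MD_{h_M}}\sum_{m=1}^M W_{h_M}(U_m)\,f(\Delta_m).
\]

\subsection{One formula for both drifts}

The quadratic part of \(\log g_{t,x}(\delta)\) is
\(-\frac12(\frac1\alpha-\frac1\beta)|\delta|_\eps^2\), and \(\alpha<\beta\).
So, for \((t,x)\) in any compact subset of \((t_i,t_{i+1})\times\R^d\), there
are common constants \(C_1,c_1>0\) such that
\begin{equation}
\label{eq:decay}
0<g_{t,x}(\delta)\le C_1e^{-c_1|\delta|^2},\qquad\delta\in\R^d.
\end{equation}
This justifies differentiating \(\nu(g_{t,x})\) under the integral for any
finite measure \(\nu\ne0\). Since
\(A^\eps\nabla_xg_{t,x}=\alpha^{-1}(\delta-z)g_{t,x}\), we obtain
\begin{equation}
\label{eq:ratio}
\mathcal B[\nu](t,x):=A^\eps\nabla_x\log\nu(g_{t,x})
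=\frac1\alpha\Bigl(\frac{\nu(\delta\,g_{t,x})}{\nu(g_{t,x})}-z\Bigr).
\end{equation}

\begin{lemma}[Ratio representation]
\label{lem:ratio}
We have \(b^*=\mathcal B[\eta]\) on \(Q\), and
\(\widehat b^{\eps,M}=\mathcal B[\widehat\nu_M]\) whenever
\(\widehat\nu_M\ne0\). Moreover, if \(\nu(|\delta|)<\infty\), then
\begin{equation}
\label{eq:start}
\lim_{t\downarrow t_i}\mathcal B[\nu](t,x_i)=\frac{\nu(\delta)}{\beta\,\nu(1)}.
\end{equation}
\end{lemma}

\begin{proof}
As \(\eps<\lambda_+\), the matrices \(A^\eps\) and \(A\) agree on \(\Leaf\).
The density of \(k_{u_0}\) is \(p_\beta\), so on \(Q\),
\[
H(t,x)=\int_{\Leaf}\frac{p_\alpha(\delta-z)}{p_\beta(\delta)}\,\eta(d\delta)
=\Bigl(\frac\beta\alpha\Bigr)^{(\rank A)/2}\eta(g_{t,x}).
\]
The computation \eqref{eq:ratio}, carried out in the space \(\Leaf\), gives
\(b^*=\mathcal B[\eta]\). Likewise, \(\widehat H^{\eps,M}(t,x)\) equals
\(\widehat\nu_M(g_{t,x})\) times a factor independent of \(x\), which gives the
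second identity. Finally, \(0<g_{t,x_i}\le1\) and \(g_{t,x_i}\to1\) pointwise
as \(t\downarrow t_i\), so \eqref{eq:start} follows by dominated convergence.
\end{proof}

\subsection{Convergence of kernel averages}

\begin{lemma}[Kernel averages]
\label{lem:average}
Under \textup{(S1)--(S4)}, \(\widehat\nu_M(f)\to\eta(f)\) in \(L^2\) for every
bounded continuous \(f\). If \textup{(S6)} also holds, then
\(\eta(|\delta|^2)<\infty\) and the same limit holds for \(f(\delta)=\delta\).
\end{lemma}

\begin{proof}
Consider the probability measures \(\pi_h:=D_h^{-1}W_h\,\mu_U\) and
\(\nu_h:=\int\eta_v\,\pi_h(dv)\). For \(h=h_M\) and \(f\in L^2(\nu_h)\),
independence and \(W_h^2\le W_h\) give
\[
\E\,\widehat\nu_M(f)=\nu_h(f),
\qquad
\E\bigl|\widehat\nu_M(f)-\nu_h(f)\bigr|^2\le\frac{\nu_h(|f|^2)}{MD_h}.
\]
By \eqref{eq:mass} and (S4), \(MD_{h_M}\to\infty\). It therefore suffices to
show that, as \(h\downarrow0\), \(\nu_h(f)\to\eta(f)\) and \(\nu_h(|f|^2)\)
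stays bounded.

Let \(\rho>0\) and \(h\le\frac12\). On \(\{r\ge\rho\}\) we have
\(W_h\le e^{-r/h}\le e^{-\rho/(2h)}e^{-r}\). Hence every Borel \(\psi\ge0\)
satisfies
\begin{equation}
\label{eq:local}
\pi_h(\psi)\le\sup_{r(v)<\rho}\psi(v)
+\frac{e^{-\rho/(2h)}}{D_h}\,\mu_U(e^{-r}\psi),
\end{equation}
and the fraction tends to zero with \(h\), by \eqref{eq:mass}.

\emph{Bounded functions.} Take \(\psi(v)=|\eta_v(f)-\eta(f)|\) in
\eqref{eq:local}, and let first \(h\downarrow0\), then \(\rho\downarrow0\). By
(S2), \(|\nu_h(f)-\eta(f)|\le\pi_h(\psi)\to0\). This proves the first claim and
shows that \(\nu_h\to\eta\) weakly.

\emph{The increment.} Put
\(\varphi(\delta):=|\delta|^2/(4\beta a_\eps e^{r(v)})\). By
\eqref{eq:growth}, with \(G\) a standard Gaussian vector in \(\R^d\), we have
\(k_v(e^\varphi)\le\E\,e^{|G|^2/4}=2^{d/2}\). When \(I(v)<\infty\), integrate
Young's inequality \(y\varphi\le y\log y+e^\varphi\), with \(y=d\eta_v/dk_v\),
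against \(k_v\). This gives
\[
\psi(v):=\eta_v(|\delta|^2)\le4\beta a_\eps e^{r(v)}\bigl(I(v)+2^{d/2}\bigr),
\]
a bound which is trivial when \(I(v)=\infty\). For this \(\psi\) and the radius
\(\rho\) of (S6), the supremum in \eqref{eq:local} is finite; in particular
\(\eta(|\delta|^2)<\infty\). The integral in \eqref{eq:local} is finite by
\eqref{eq:entropy}. Thus \(\nu_h(|\delta|^2)=\pi_h(\psi)\) stays bounded. Weak
convergence with bounded second moments implies
\(\nu_h(\delta)\to\eta(\delta)\).
\end{proof}

\subsection{Uniformity and choice of the sample sizes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the interior.} Let \(K\subset Q\) be compact, and let
\(\mathcal F\) consist of the functions \(g_{t,x}\) and the coordinates of
\(\delta\,g_{t,x}\), for \((t,x)\in K\). By joint continuity and
\eqref{eq:decay}, these depend continuously on \((t,x)\) in the supremum norm.
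So \(\mathcal F\) is compact and has a finite \(\theta\)-net
\(f_1,\dots,f_J\) for every \(\theta>0\). Then
\begin{equation}
\label{eq:net}
\sup_{f\in\mathcal F}\bigl|\widehat\nu_M(f)-\eta(f)\bigr|
\le\max_{j\le J}\bigl|\widehat\nu_M(f_j)-\eta(f_j)\bigr|
+\theta\bigl(\widehat\nu_M(1)+1\bigr).
\end{equation}
By Lemma~\ref{lem:average} the right side tends to \(2\theta\) in probability.
Since \(\theta\) is arbitrary, the numerator and the denominator in
\eqref{eq:ratio} converge uniformly on \(K\), in probability. On \(K\), the
positive continuous function \(\eta(g_{t,x})\) is bounded away from zero, while
\(\eta(\delta\,g_{t,x})\) and \(1/\alpha\) are bounded.
Lemma~\ref{lem:ratio} therefore yields
\[
\sup_K\bigl|\widehat b^{\eps,M}-b^*\bigr|\longrightarrow0
\quad\text{in probability as }M\to\infty.
\]

\emph{Step 2: the starting point.} Assume (S6). By \eqref{eq:start}, applied to
\(\widehat\nu_M\) and to \(\eta\), and by Lemma~\ref{lem:average},
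\[
\widehat b^{\eps,M}(t_i,x_i)=\frac{\widehat\nu_M(\delta)}{\beta\,\widehat\nu_M(1)}
\longrightarrow\frac{\eta(\delta)}\beta=b^*(t_i,x_i)
\quad\text{in probability.}
\]
The first equality holds when \(\widehat\nu_M(1)>0\), an event whose
probability tends to one.

\emph{Step 3: the sample sizes.} After discarding finitely many terms, we may
assume \(\eps_n<\lambda_+\). Take compact sets \(K_1\subset K_2\subset\cdots\)
in \(Q\) such that each compact subset of \(Q\) lies in one of them. In case
(ii), add the point \((t_i,x_i)\) to each \(K_n\). Steps 1 and 2 provide
integers \(N_1<N_2<\cdots\) such that
\begin{equation}
\label{eq:threshold}
\Prob\Bigl(\sup_{K_n}\bigl|\widehat b^{\eps_n,M}-b^*\bigr|>\frac1n\Bigr)\le2^{-n}
\qquad\text{for all }M\ge N_n.
\end{equation}
Take \(M=M_n\). By the Borel--Cantelli lemma, almost surely
\(\sup_{K_n}|\widehat b^{(n)}-b^*|\le1/n\) for all large \(n\). This proves (i)
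and (ii).
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

Consistency of the TR-SBTS drift comes down to convergence of one weighted
empirical measure: weak convergence inside the interval, and convergence of the
mean at its starting point. The entropy bounds and the covariance term in the
distance serve only to control a second moment for the latter. The kernel
enters only through \eqref{eq:kernel}, so every profile satisfying those bounds
is covered.

\paragraph{Rates.}
Like the original theorem, Theorem~\ref{thm:main} does not say how fast the
floor may decrease with the sample size. An explicit schedule would require a
modulus of continuity in (S2) and control of the dependence of (S1) on
\(\eps\).

\appendix

\section{Convergence along all sample sizes}
\label{app:all}

Theorem~\ref{thm:main}, like its counterpart in \cite{Bocchi}, selects a
sequence of sample sizes. One can instead let \(M\) run through all integers
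and put
\begin{equation}
\label{eq:schedule}
\eps(M):=\eps_n\qquad\text{for }N_n\le M<N_{n+1}.
\end{equation}
By \eqref{eq:threshold}, both limits then hold in probability for
\(\widehat b^{\eps(M),M}\). We show that (S5) makes this convergence almost
sure in the interior, but not necessarily at the starting point.

\begin{proposition}[Interior convergence along all sample sizes]
Assume \textup{(S1)--(S5)} for each \(\eps_n\). The thresholds in
\eqref{eq:schedule} can be chosen so that, almost surely,
\(\widehat b^{\eps(M),M}\to b^*\) uniformly on compact subsets of \(Q\). The
same holds with any one floor \(\eps_n<\lambda_+\) kept fixed.
\end{proposition}

\begin{proof}
Bernstein's inequality \cite[Chapter~2]{BLM} states that a sum \(S\) of
independent centred variables, bounded in absolute value by \(b\) and of total
variance at most \(V\), satisfies
\(\Prob(|S|>s)\le2\exp(-s^2/(2V+2bs/3))\). Fix \(\eps_n<\lambda_+\). For
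\(|f|\le1\) and \(0<\theta\le1\), taking \(b=2\) and \(V=MD_{h_M}\) gives
\begin{equation}
\label{eq:bernstein}
\Prob\bigl(|\widehat\nu_M(f)-\nu_{h_M}(f)|>\theta\bigr)
\le2\exp\bigl(-\theta^2MD_{h_M}/4\bigr).
\end{equation}
This is summable in \(M\) by \eqref{eq:mass} and (S5). Let \(K\subset Q\) be
compact and \(\gamma>0\). By \eqref{eq:ratio} and \eqref{eq:net}, the event
\(\sup_K|\widehat b^{\eps_n,M}-b^*|>\gamma\) is contained in a finite union of
events \(|\widehat\nu_M(f)-\eta(f)|>\theta\), where the bounded continuous
functions \(f\) and the number \(\theta>0\) do not depend on \(M\). Since
\(\nu_{h_M}(f)\to\eta(f)\), its probability is summable in \(M\) too. For
\(K_n\subset Q\) as in Step~3, we may thus choose \(N_n\) so that the
probabilities in \eqref{eq:threshold}, summed over \(M\ge N_n\), total at most
\(2^{-n}\). Both claims follow from the Borel--Cantelli lemma.
\end{proof}

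\begin{proposition}[Failure at the starting point]
There are a model and a bandwidth sequence satisfying \eqref{eq:entropy} and
\textup{(S1)--(S6)} for which, whatever the floors \(\eps(M)\), almost surely
\(\widehat b^{\eps(M),M}(t_i,x_i)\) does not converge to \(b^*(t_i,x_i)\).
\end{proposition}

\begin{proof}
Take \(d=\beta=1\), \(A\equiv1\), \(U\) uniform on \([0,1]\), \(u_0=0\),
\(r(v)=v\), and \(\kappa\) proportional to \(\mathbf 1_{[0,1]}\). Set
\[
\ell(s):=\log(s+16)\,\log\log(s+16)\ge1,\qquad
h_M:=\ell(M)/M,\qquad a(v):=\ell(1/v).
\]
Let \(\Delta:=|G|+a(U)\xi\), where \(\xi\) is Bernoulli with parameter
\(a(U)^{-2}\) given \(U\), and \(G\) is an independent standard Gaussian. Let
\(\eta_0\) be the law of \(|G|\). Then (S1)--(S5) hold with \(q=1\). For
\(a\ge0\), the law of \(a+|G|\) has entropy \(\log2+a^2/2+a\,\E|G|\) relative
to \(\mathcal N(0,1)\). By convexity \(I\le3\), which gives \eqref{eq:entropy}
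and (S6).

The events \(E_M:=\{h_M/2\le U_M\le h_M,\ \xi_M=1\}\) are independent.
Uniformly for \(v\in[h_M/2,h_M]\) we have \(a(v)\sim\ell(M)\), so
\(\Prob(E_M)\sim1/(2M\ell(M))\). This is not summable, and almost surely
infinitely many \(E_M\) occur. The estimator at the starting point is the
average of the nonnegative increments \(\Delta_m\) with \(m\le M\) and
\(U_m\le h_M\). By \eqref{eq:bernstein} with \(f=1\), their number is almost
surely asymptotic to \(\ell(M)\). On \(E_M\), one of them is at least
\((1-o(1))\ell(M)\). Hence the upper limit of the estimator is at least \(1\),
whereas \(b^*(t_i,x_i)=\E|G|=\sqrt{2/\pi}<1\).
\end{proof}

For a prescribed bandwidth sequence, the selection of sample sizes therefore
cannot be dropped from the almost sure statement (ii), here or in
\cite{Bocchi}.

\begin{thebibliography}{99}

\bibitem{Bocchi}
G.~Bocchi.
Triangular-reference Schr\"odinger bridges for time series generation.
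arXiv:2605.27478, 2026.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{DR}
S.~Dabo-Niang and N.~Rhomari.
Estimation non param\'etrique de la r\'egression avec variable explicative dans
un espace m\'etrique.
\emph{C. R. Acad. Sci. Paris, Ser.~I}, 336:75--80, 2003.

\bibitem{Devroye}
L.~Devroye.
On the almost everywhere convergence of nonparametric regression function
estimates.
\emph{Ann. Statist.}, 9:1310--1319, 1981.

\bibitem{Follmer}
H.~F\"ollmer.
Random fields and diffusion processes.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Lecture
Notes in Mathematics 1362, pages 101--203. Springer, 1988.

\bibitem{GKP}
W.~Greblicki, A.~Krzy\.zak, and M.~Pawlak.
Distribution-free pointwise consistency of kernel regression estimate.
\emph{Ann. Statist.}, 12:1570--1575, 1984.

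\bibitem{HHP}
M.~Hamdouche, P.~Henry-Labord\`ere, and H.~Pham.
Generative modeling for time series via Schr\"odinger bridge.
arXiv:2304.05093, 2023.

\bibitem{MP}
O.~Mazhar and H.~Pham.
Direct estimation of Schr\"odinger bridge time-series drifts: finite-sample,
asymptotic, and adaptive guarantees.
arXiv:2605.05432, 2026.

\bibitem{Rao}
R.~Ranga Rao.
Relations between weak and uniform convergence of measures with applications.
\emph{Ann. Math. Statist.}, 33:659--680, 1962.

\bibitem{SSS}
D.~Sheng, M.~Song, and H.~Sun.
Nonparametric Schr\"odinger bridge time series generator: algorithm,
convergence analysis and applications.
arXiv:2608.13968, 2026.

\bibitem{Stute}
W.~Stute.
On almost sure convergence of conditional empirical distribution functions.
\emph{Ann. Probab.}, 14:891--901, 1986.

\end{thebibliography}

\end{document}
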